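# The Optimal Rate of Nonlinear Two-Time-Scale Stochastic Approximation: Lipschitz Continuity Is Necessary and Sufficient for $\mathcal O(1/k)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-time-scale stochastic approximation solves two coupled equations by letting a fast iterate track a moving solution $H(y_k)$ while a slow iterate $y_k$ converges. Under strong monotonicity, both mean-squared errors are known to decay as $\mathcal O(1/k)$ when $H$ is Lipschitz. We determine the best dimension-free rate that the iterates of *any* algorithm can have, for *every* modulus of continuity $\omega$ of $H$. This rate is $k^{-1/2}\omega(k^{-1/2})$. Hence $\mathcal O(1/k)$ is attainable if and only if the modulus is Lipschitz, and the optimal rate for a $\theta$-Hölder map is $k^{-(1+\theta)/2}$. In the Lipschitz case we also find the optimal tracking error up to an absolute constant. It exceeds the error of estimating a fixed target by the condition number of the slow problem, even for linear operators. The lower bounds follow from one inequality, which limits the progress of the slow iterate by the accumulated error of the fast one. The upper bounds combine extragradient steps with averages of the operator samples over random windows.

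## 1 Introduction

Let $F,G:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ be unknown operators. We want to solve

$$F(x^\star,y^\star)=0,\qquad G(x^\star,y^\star)=0. \tag{1}$$

At iteration $k$ one chooses $(x_k,y_k)$ and observes $F(x_k,y_k)+\xi_k$ and $G(x_k,y_k)+\psi_k$, where $\xi_k,\psi_k$ are noise. Two-time-scale stochastic approximation (SA) [1] uses the updates

$$x_{k+1}=x_k-\alpha_k\big(F(x_k,y_k)+\xi_k\big),\qquad y_{k+1}=y_k-\beta_k\big(G(x_k,y_k)+\psi_k\big) \tag{2}$$

with $\beta_k\ll\alpha_k$. Writing $H(y)$ for the root of $F(\cdot,y)$, its performance is measured by the tracking error and the slow error,

$$\hat x_k=x_k-H(y_k),\qquad \hat y_k=y_k-y^\star. \tag{3}$$

For Lipschitz and strongly monotone operators, Doan proved that $\mathbb E[\|\hat x_k\|^2+\|\hat y_k\|^2]=\mathcal O(k^{-2/3})$ [2]. He later obtained $\mathcal O(1/k)$ by averaging the operator samples [3]. The point of that result is that $H$ need only be Lipschitz, and Remark 2 of [3] suggests that the analysis extends to maps of linear growth. Chandak [4] then obtained $\mathcal O(1/k)$ for (2) itself.

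These results leave two questions. The first is how much regularity the rate $1/k$ really requires. Single-time-scale SA attains it without any continuity, so the answer is not evident. The second concerns the two time scales. Both [3] and [4] need a large ratio $\alpha_k/\beta_k$, which makes the fast iterate noisy. Is this cost a feature of their recursions, or of problem (1)?

**Main Contributions.** *We show that when $H$ has modulus of continuity $\omega$, the optimal rate of $\mathbb E[\|\hat x_k\|^2+\|\hat y_k\|^2]$ over all algorithms is*

$$\rho_k=k^{-1/2}\,\omega(k^{-1/2}). \tag{4}$$

*In the Lipschitz case, we show that an $\mathcal O(1/k)$ slow error forces the tracking error to be inflated by the condition number of the slow problem, and that no more is needed. In the Hölder case, we find the exact trade-off between the exponents of the two errors.*

| Regularity of $H$ | $\omega(r)$ near $0$ | Optimal rate |
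|---|---|---|
| Lipschitz | $\Lambda r$ | $\Lambda/k$ |
| log-Lipschitz | $r\log(1/r)$ | $(\log k)/k$ |
| Hölder | $r^\theta$ | $k^{-(1+\theta)/2}$ |
| bounded jumps | constant | $k^{-1/2}$ |

As in [2, 3, 4], the errors are those of the points at which the operators are sampled, and a guarantee must hold for all large $k$ and in all dimensions. The dimension of our hard problems grows with $k$. Their noise is i.i.d. Gaussian.

### 1.1 Prior Works

**Two-Time-Scale SA.** The rate $1/k$ for the slow iterate is known for linear operators [5, 6] and for smooth or locally linear ones [7, 8, 9]. The closest upper bounds to ours are those of [3, 4]. The lower bounds we know of for the interaction of the two scales concern particular recursions. For example, Sarkar and Aggarwal [10] find the exact slow rate of a normal form of (2), and stress that their obstruction is not information-theoretic. Ha [11] shows that gradient descent-ascent needs a large step-size ratio in a class of nonconvex games.

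**Lower Bounds.** Charging a root-finding procedure for its sampling points goes back to Lai and Robbins [12]. Fiegel et al. [13] show, for bandit learning in matrix games, that converging iterates deprive a learner of information. The principle that prediction error measures information in Gaussian noise is due to Duncan [14].

Our proof builds on three further ideas. Shifts are hard instances for noiseless fixed-point methods [15]. Rotation invariance reduces noiseless matrix-vector algorithms to block Krylov methods [16, 17]. Finally, an inequality of Gil' [18] bounds the powers of a nilpotent matrix by its Hilbert–Schmidt norm. Our new step is to bound that norm by the accumulated tracking error.

**Algorithmic Tools.** We use the extragradient method [19], whose noiseless analysis for Hölder operators is in [20]. We also use randomized multilevel estimation [21, 22], which was applied to stochastic gradient runs in [23]. What has to be shown here is that these tools can be combined at the smallest possible tracking cost.

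### 1.2 Motivating Applications

**Learning and Games.** In online actor-critic methods and in learning in games, the iterates are the quantities in use, so their errors matter at every step. The map $H$ often involves a best response. A softmax response with temperature $\tau$ changes by at most $\min\{r/\tau,\sqrt2\}$ when its input changes by $r$, and a greedy response has jumps.

**Minimax and Compositional Problems.** If $F$ is $\mu_F$-strongly monotone in $x$ and $\|F(x,y)-F(x,y')\|\le\mu_F\,\omega(\|y-y'\|)$, then $H$ has modulus $\omega$. Hölder gradients therefore give Hölder solution maps.

## 2 Extrapolated Two-Time-Scale Stochastic Approximation

Each move of the slow iterate forces the fast iterate to learn a new target. The method below makes few moves and usually learns each target only roughly. Occasional long runs remove the resulting bias. Its parameters $n,J,m,\beta$ are chosen in Section 3.

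**Run.** Given $(x,y)$, draw an independent level $\tau\in\{0,\dots,J\}$ with

$$\mathbb P(\tau\ge j)=p_j:=\min\{2^{-j/2},\,J2^{-j}\}.$$

Set $u_n=x$. For $n\le i<2^{\tau+1}n$, query $(u_i,y)$ and update

$$u_{i+1}=u_i-\frac{2}{\mu_F(i+1)}\big(F(u_i,y)+\xi\big), \tag{5}$$

where $\xi$ is the noise of that query. Let $\bar G_j$ be the average of the samples of $G$ over the window $2^jn\le i<2^{j+1}n$. The run returns $u_{2^{\tau+1}n}$ and

$$g=\bar G_0+\sum_{j=1}^{\tau}\frac{\bar G_j-\bar G_{j-1}}{p_j}. \tag{6}$$

**Sweep.** Given $(\bar x,\bar y)$, set $z_0=\bar y$. For $t=0,\dots,m-1$, let

$$z_t'=z_t-\beta g_t,\qquad z_{t+1}=z_t-\beta g_t', \tag{7}$$

where $g_t$ and $g'_t$ come from runs at $z_t$ and $z_t'$. The first run starts from $\bar x$, and each later run starts where the previous one ended. The sweep returns the last fast point $x^+$ and the average $y^+=\frac1m\sum_{t<m} z_t'$.

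**Epoch.** The algorithm keeps an anchor, initially $(0,0)$, which it queries until a first epoch $\ell_0$ begins. Epoch $\ell\ge\ell_0$ occupies the iterations $3N\le k<6N$, where $N=2^\ell$.

1. Draw $U$ uniformly from $\{0,\dots,N-1\}$ and draw the $2m$ levels of a sweep, all independently. Query the anchor $U$ times.
2. If the $2m$ runs have total length at most $N$, perform the sweep from the anchor to get $(x^+,y^+)$. Otherwise let $(x^+,y^+)$ be the anchor.
3. Perform $N$ steps of (5) at $y^+$, starting from $u_n=x^+$. The new anchor is $(u_{n+N},y^+)$.
4. Query the new anchor until the epoch ends.

**Remark 1.** Every query counts as an iterate $(x_k,y_k)$. The random delay $U$ spreads the transients over the epoch, so that our bounds hold at each $k$. The method averages both the operator samples and the slow iterates, a combination proposed for study in Remark 1 of [3].

### 2.1 Notation and Main Assumptions

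A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(r)/r$ is nonincreasing and $\omega(r)\ge r$. We put $\omega(0)=0$ and allow $\omega(0+)>0$. Examples are $\Lambda r$ with $\Lambda\ge1$ and $r+r^\theta$ with $0\le\theta<1$. All maps are Borel, and $\Phi(y)=G(H(y),y)$.

**Assumption 1.** There is a map $H$ with $F(H(y),y)=0$ such that, for all $x,x',y,y'$,

$$\begin{aligned}\|H(y)-H(y')\|&\le\omega(\|y-y'\|),\\ \|F(x,y)-F(x',y)\|&\le L\|x-x'\|,\\ \|G(x,y)-G(x',y')\|&\le L\|x-x'\|+L\,\omega(\|y-y'\|).\end{aligned} \tag{8}$$

**Assumption 2.** There is $y^\star$ with $\Phi(y^\star)=0$ such that, for all $x,x',y$,

$$\langle x-x',F(x,y)-F(x',y)\rangle\ge\mu_F\|x-x'\|^2,\qquad \langle y-y^\star,\Phi(y)\rangle\ge\mu_G\|y-y^\star\|^2. \tag{9}$$

Moreover, $\|y^\star\|\le R$ and $\|H(0)\|\le R$.

**Assumption 3.** Given the past and the algorithm's random seed, the law of $(\xi_k,\psi_k)$ depends only on $(x_k,y_k)$. Both vectors have conditional mean zero and conditional second moment at most $\sigma^2$.

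We fix positive parameters satisfying

$$L\ge\max\{\mu_F,4\mu_G\},\qquad \omega(0+)<\min\{R,\sigma/L\}.$$

The second condition is automatic when $\omega(0+)=0$. In general it affects only constants: for upper bounds enlarge $\sigma$ and $R$, and for lower bounds replace $\omega(r)$ by $\max\{r,c\,\omega(r)\}$ with $c$ small.

An *algorithm* is any measurable rule that, in each dimension, chooses $(x_k,y_k)$ from an independent random seed and the earlier observations. It may know $\omega$ and all the parameters. Its worst-case errors are

$$X_k=\sup\mathbb E\|\hat x_k\|^2,\qquad Y_k=\sup\mathbb E\|\hat y_k\|^2,$$

where the suprema run over all $d$ and all problems satisfying Assumptions 1–3. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 3 Main Results

For a length scale $\delta>0$, define

$$\nu=\frac{\sigma}{\mu_F},\qquad w=\omega(\delta),\qquad \Lambda(\delta)=\frac{\omega(\delta)}{\delta},\qquad \kappa(\delta)=\frac{L\Lambda(\delta)}{\mu_G}\ge4. \tag{10}$$

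Here $\nu^2/k$ is the order of the error for a target that does not move, and $\kappa(\delta)$ is the condition number of the slow problem at scale $\delta$. We omit the argument $\delta$ when it is clear. The definition of a modulus gives

$$\Lambda\min\{r,\delta\}\le\omega(r),\qquad \omega(r)^2\le w^2+\Lambda^2r^2. \tag{11}$$

At a scale $\delta$ with $Lw\le\sigma$, the method uses

$$n=\Big\lceil\frac{2\nu^2}{w^2}\Big\rceil,\qquad J=\lceil\log_2\kappa\rceil,\qquad \beta=\frac{c_0}{L\Lambda}=\frac{c_0}{\mu_G\kappa},\qquad m=\Big\lceil\frac{16\kappa}{c_0}\Big\rceil, \tag{12}$$

where $c_0\in(0,1)$ is the absolute constant of Lemma 2. Note that $2L^2/\mu_F^2\le n\le3\nu^2/w^2$.

### 3.1 Preliminaries

The five lemmas of this subsection are proved in the Appendix. The first two analyze a run and a sweep with the parameters (12).

**Lemma 1.** *Let $D=\|x-H(y)\|$. The recursion (5), started at $u_n=x$, satisfies*

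$$\mathbb E\|u_i-H(y)\|^2\le\frac{n^2D^2}{i^2}+\frac{4\nu^2}{i},\qquad i\ge n. \tag{13}$$

*A run has expected length at most $nJ(J+1)$, and*

$$\begin{aligned}\|\mathbb Eg-\Phi(y)\|^2&\le CL^2(D^2+w^2)/\kappa,\\ \mathbb E\|g-\Phi(y)\|^2&\le CL^2(D^2+w^2),\\ \mathbb E\|u_{2^{\tau+1}n}-H(y)\|^2&\le D^2/4+w^2,\\ \mathbb E\sum_{\text{run}}\|u_i-H(y)\|^2&\le8n(D^2+w^2).\end{aligned} \tag{14}$$

**Lemma 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Start a sweep from a random pair $(\bar x,\bar y)$, independent of its levels, with*

$$A:=\mathbb E\|\bar y-y^\star\|^2+\Lambda^{-2}\,\mathbb E\|\bar x-H(\bar y)\|^2+m\delta^2<\infty. \tag{15}$$

*Then $\mathbb E\|y^+-y^\star\|^2\le A/16$ and $\mathbb E\|x^+-H(y^+)\|^2\le C\Lambda^2A$. The errors summed over the queries of the sweep satisfy*

$$\mathbb E\sum_{\text{sweep}}\|\hat x\|^2\le C\nu^2A/\delta^2,\qquad \mathbb E\sum_{\text{sweep}}\|\hat y\|^2\le16\,mnJ(J+1)A .$$

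We next define the hard problems. Fix $\delta$ with $w\le R$ and $\kappa\delta^2\le R^2$. Put $h=\kappa/4\ge1$ and $\gamma=h/(1+h)\ge 1/2$. Let $e$ be a fixed unit vector, and let $\Pi$ be the projection onto the ball of radius $\delta$ about the origin. For an orthogonal matrix $T$, define

$$\begin{aligned}\Psi(y)&=y-Ty-\tfrac\delta2e,& H(y)&=\tfrac\Lambda2\,\Pi(\Psi(y)),\\ F(x,y)&=\mu_F(x-H(y)),\qquad& G(x,y)&=Lx+2\mu_Gy,\end{aligned} \tag{16}$$

and

$$y^\star=\frac\delta2\sum_{j\ge0}\gamma^{j+1}T^je. \tag{17}$$

The noise vectors are independent $N(0,\sigma^2I/d)$. Since $G$ does not depend on $T$, we regard the $\psi_k$ as part of the seed.

**Lemma 3.** *If $\|y^\star\|^2\le h\delta^2/4$, then (16) satisfies Assumptions 1–3, with slow solution (17).*

Now draw $T$ from Haar measure and run an arbitrary algorithm up to iteration $k$, with $d>3k+3$. We build a subspace $V$ containing its queries and its samples of $F$, together with a list of vectors called *generators*. Initially $V=\mathbb Re$, and $e$ is the only generator. For $t=0,\dots,k$, do the following.

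- For $x_t$ and then $y_t$, choose a unit vector $\phi\perp V$, measurably from the seed and the past observations, such that this point lies in $V+\mathbb R\phi$. Append $\phi$ to the list and replace $V$ by $V+\mathbb R\phi$. Call the resulting space $V_t$.
- If $t<k$, append $\xi_t/\sigma$ to the list and add to $V$ the observation
$$o_t=\mu_F^{-1}\big(F(x_t,y_t)+\xi_t\big)=\hat x_t+\nu\,\xi_t/\sigma .$$

**Lemma 4.** *Fix $k$ and $K$. As $d\to\infty$, the Gram matrix of the vectors $T^j\phi$, where $\phi$ is a generator and $0\le j\le K$, converges in probability to the identity.*

Let $\mathcal E$ be the event that this Gram matrix has its spectrum in $[1/2,3/2]$. On $\mathcal E$ the vectors $T^j\phi$ are linearly independent. Equip their span with the inner product that makes them orthonormal, and write $|\cdot|$ for its norm. Then

$$\tfrac12|v|^2\le\|v\|^2\le\tfrac32|v|^2. \tag{18}$$

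On this span, define the *backward shift* $B$ by $B\phi=0$ and $BT^j\phi=T^{j-1}\phi$ for $j\ge1$. It satisfies $|Bv|\le|v|$, and $|B^Mv|$ is the size of the part of $v$ that has degree at least $M$ in $T$.

The next lemma is the core of the lower bound. It shows that the degree an algorithm can reach is limited by its accumulated tracking error, however many queries it makes.

**Lemma 5.** *Let $K\ge k$. On $\mathcal E$, the space $V_k$ lies in the span above, and for all $v\in V_k$ and $M\ge1$,*

$$|B^Mv|^2\le\frac{s^M}{M!}\,|v|^2,\qquad\text{where }\ s=\sum_{t<k}\min\Big\{1,\frac{|\hat x_t|^2}{\nu^2}\Big\}.$$

### 3.2 Finite-Time Convergence Rates

**Theorem 1 (upper bound).** *There is an absolute constant $C_0$ with the following property. Let $\delta_k\downarrow0$ satisfy $\delta_{2k}\ge\delta_k/2$, put $\kappa_k=\kappa(\delta_k)$, and suppose that for all large $k$*

$$k\,\kappa_k\delta_k^2\ge C_0\,(L\nu/\mu_G)^2\log^2\kappa_k. \tag{19}$$

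*Run the method with $\delta=\delta_{2^\ell}$ in epoch $\ell$. Choose $\ell_0$ so that (19) and $L\omega(\delta_k)\le\sigma$ hold for all $k\ge2^{\ell_0}$. Then, for all large $k$,*

$$Y_k\le C\kappa_k\delta_k^2,\qquad X_k\le\frac{C\nu^2}{k}\Big(\kappa_k+\log\Big(2+\frac{k\,\omega(\delta_k)^2}{\nu^2}\Big)\Big). \tag{20}$$

*Proof.* Fix an epoch $\ell$, and let $A_\ell$ be the quantity (15) for its initial anchor and its parameters. By (12) and (19), if $C_0$ is large enough then

$$2mnJ(J+1)\le\frac{C(L\nu/\mu_G)^2\log^2\kappa}{\kappa\delta^2}\le\frac N{16},\qquad \frac{\nu^2}{w^2N}\le\frac1{C_0}. \tag{21}$$

By Markov's inequality, the sweep is skipped with probability at most $1/16$, independently of the anchor. On the complementary event, we bound each expected error by that of a sweep performed regardless of its length. Lemma 2 gives

$$\mathbb E\|y^+-y^\star\|^2\le A_\ell/8,\qquad \mathbb E\|x^+-H(y^+)\|^2\le C\Lambda^2A_\ell .$$

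Apply (13) to step 3, using $n\Lambda^2\le3\nu^2/\delta^2$ and $A_\ell\ge\delta^2$. The new anchor $(\bar x',\bar y')$ satisfies

$$\mathbb E\|\bar x'-H(\bar y')\|^2\le\frac{Cn\Lambda^2A_\ell+4\nu^2}{N}\le\frac{C\nu^2A_\ell}{N\delta^2}. \tag{22}$$

Summing (13) and adding the bounds of Lemma 2, we also get

$$\mathbb E\sum_{\text{steps 2,3}}\|\hat x\|^2\le C\nu^2\Big(\frac{A_\ell}{\delta^2}+\log\Big(2+\frac{Nw^2}{\nu^2}\Big)\Big),\qquad \mathbb E\sum_{\text{steps 2,3}}\|\hat y\|^2\le NA_\ell. \tag{23}$$

Let $\varepsilon_\ell^2$ be the value of $\kappa\delta^2$ in epoch $\ell$. The value of $\Lambda$ does not decrease from one epoch to the next, so $\varepsilon_{\ell+1}^2\ge\varepsilon_\ell^2/4$. For the same reason, (21) and (22) give

$$A_{\ell+1}\le\Big(\frac18+\frac C{C_0}\Big)A_\ell+C\varepsilon_{\ell+1}^2\le\frac3{16}A_\ell+C\varepsilon_{\ell+1}^2$$

for $C_0$ large. Hence $A_{\ell+1}/\varepsilon_{\ell+1}^2\le\frac34A_\ell/\varepsilon_\ell^2+C$. In the first epoch, $A_{\ell_0}\le2R^2+m\delta^2$. It follows that $A_\ell\le C\varepsilon_\ell^2$ for all large $\ell$, uniformly over the problems and the dimension.

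Finally, fix an iteration $k$ of epoch $\ell$. By Assumption 3, the sequence of queries in steps 2 and 3 is independent of $U$. Given that sequence, each of its members occurs at time $k$ with probability at most $1/N$. Each expected error at time $k$ is therefore at most the sum of the errors of the two anchors and $1/N$ times the bound in (23). Since $N\le k\le8N$, we have $\delta_N/8\le\delta_k\le\delta_N$, and (20) follows. ∎

**Theorem 2 (lower bound).** *Let $\delta$ satisfy $\omega(\delta)\le R$ and $\kappa\delta^2\le R^2$, where $\kappa=\kappa(\delta)$. For every algorithm and every $k\ge1$,*

$$Y_k\ge c\,\kappa\delta^2\exp\Big(-\frac{C\,S_k}{\kappa}\Big),\qquad S_k:=\sum_{t<k}\min\Big\{1,\frac{X_t}{\nu^2}\Big\}. \tag{24}$$

*Proof.* Let $M=1+\lfloor350S_k\rfloor$, and define $\zeta>0$ by

$$\zeta^2=\frac{\delta^2}{4}\,\frac{\gamma^2}{1-\gamma^2}=\frac{\delta^2h^2}{4(2h+1)}\in\Big[\frac{h\delta^2}{12},\frac{h\delta^2}{8}\Big].$$

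Let $y^\star_K$ be the sum in (17) restricted to $j\le K$. Choose $K\ge\max\{k,M\}$, independently of $d$ and $T$, so large that

$$\|y^\star-y_K^\star\|\le\gamma^M\zeta/100,\qquad 1-\gamma^{2(K-M+1)}\ge9/16 .$$

On $\mathcal E$ we then have $|y_K^\star|\le\zeta$ and $|B^My_K^\star|\ge\frac34\gamma^M\zeta$.

Let $\mathcal T$ be the event $\|y^\star\|^2\le h\delta^2/4$, which depends only on $T$. By (18), $\|y^\star\|\le\sqrt2\,\zeta$ on $\mathcal E$, so $\mathcal E\subset\mathcal T$. Conditioning on $T$ and using Lemma 3, we obtain

$$\mathbb E\Big[\mathbf 1_{\mathcal T}\sum_{t<k}\min\{1,\|\hat x_t\|^2/\nu^2\}\Big]\le S_k,\qquad \mathbb E\big[\mathbf 1_{\mathcal T}\|\hat y_k\|^2\big]\le Y_k .$$

By Lemma 4 we can take $d$ so large that $\mathbb P(\mathcal E)\ge3/4$. Markov's inequality and (18) then show that, with probability at least $1/2$, the event $\mathcal E$ occurs and $s\le8S_k$. On this event,

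$$\frac{s^M}{M!}\le\Big(\frac{\exp(1)\,s}{M}\Big)^M\le16^{-M}\le\frac{\gamma^{2M}}4 .$$

Since $y_k\in V_k$, Lemma 5 gives $|B^My_k|\le\frac12\gamma^M|y_k|$. With $\Delta=|y_k-y_K^\star|$, it follows that

$$\tfrac34\gamma^M\zeta\le|B^My_K^\star|\le\Delta+\tfrac12\gamma^M(\zeta+\Delta).$$

Thus $\Delta\ge\gamma^M\zeta/6$, and by (18) and the choice of $K$, $\|\hat y_k\|\ge\gamma^M\zeta/10$. Using $\gamma\ge\exp(-1/h)$, we conclude that

$$Y_k\ge\frac{\gamma^{2M}\zeta^2}{200}\ge\frac{\kappa\delta^2}{9600}\exp\Big(-\frac{8(1+350S_k)}{\kappa}\Big).$$

This implies (24), because $\kappa\ge4$. ∎

The two theorems match for every modulus.

**Theorem 3 (optimal rate).** *Let $\rho_k=k^{-1/2}\omega(k^{-1/2})$. There are $c_1,C_1>0$, depending only on $L,\mu_F,\mu_G,\sigma$, such that*

$$c_1\le\inf_{\text{algorithms}}\ \limsup_{k\to\infty}\frac{X_k+Y_k}{\rho_k}\le C_1 .$$

*In particular, some algorithm achieves $X_k+Y_k=\mathcal O(1/k)$ if and only if $\sup_{r>0}\omega(r)/r<\infty$.*

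*Proof.* For the upper bound, take $\delta_k=\sqrt{C_0}\,L\nu/(\mu_G\sqrt k)$. Condition (19) holds because $\log^2\kappa\le\kappa$. Also $k\,\omega(\delta_k)^2/\nu^2=C_0\kappa_k^2$, so the logarithm in (20) is at most $C\kappa_k$. Thus

$$X_k+Y_k\le C(L\nu/\mu_G)^2\,\kappa_k/k .$$

The upper bound follows from $\rho_k=\Lambda(k^{-1/2})/k$ and $\Lambda(ar)\le\max\{1,1/a\}\Lambda(r)$.

For the lower bound, put $\lambda(u)=\Lambda(\exp(-u/2))$ and $I(u)=\int_0^u\lambda(t)\,dt$. The function $\lambda$ is nondecreasing and at least $1$. Moreover,

$$\rho_k=\lambda(\log k)/k,\qquad \lambda(v)\le\lambda(u)\exp\big((v-u)/2\big)\quad\text{for }v\ge u .$$

We claim that there are pairs $u<v$, with $u$ arbitrarily large, such that

$$\lambda(u)(v-u)\ge I(v)/8. \tag{25}$$

Define $t_i$ by $I(t_i)=2^i$. Since $t_i\to\infty$, we have $t_{i+2}-t_{i+1}\ge\frac12(t_{i+1}-t_i)$ for infinitely many $i$. By monotonicity, $\lambda(t_{i+1})(t_{i+1}-t_i)\ge2^i$. For these $i$, the pair $(t_{i+1},t_{i+2})$ satisfies (25).

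Let $c,C$ now be the constants in (24). Suppose that $X_j+Y_j\le\eta\rho_j$ for all $j\ge j_0\ge1$, where $\eta\le c/2$. Take a pair satisfying (25) with $u$ large, and set $\delta=\exp(-u/2)$ and $k=\lfloor\exp(v)\rfloor$. Since $\kappa(\delta)\ge\lambda(u)$, Theorem 2 gives

$$c\,\lambda(u)\exp\Big(-u-\frac{CS_k}{\lambda(u)}\Big)\le Y_k\le2\eta\,\lambda(v)\exp(-v)\le c\,\lambda(u)\exp\Big(-u-\frac{v-u}2\Big).$$

Hence $\lambda(u)(v-u)\le2CS_k$. Comparing the sum with an integral gives $S_k\le j_0+2\eta I(v)/\nu^2$. By (25),

$$\frac{I(v)}8\le2Cj_0+\frac{4C\eta}{\nu^2}\,I(v).$$

Letting $u\to\infty$ yields $\eta\ge\nu^2/(32C)$. We may therefore take $c_1=\min\{c/2,\nu^2/(32C)\}$.

The last assertion holds because $k\rho_k$ increases to $\sup_r\omega(r)/r$. ∎

**Corollary 1 (the cost of two time scales).** *Let $\omega(r)=\Lambda r$ and $\kappa=L\Lambda/\mu_G$. Every algorithm with $Y_k=\mathcal O(1/k)$ satisfies*

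$$\limsup_{k\to\infty}kX_k\ge c\,\frac{\kappa\sigma^2}{\mu_F^2}.$$

*Conversely, the method of Section 2 achieves, for all large $k$,*

$$X_k\le C\,\frac{\kappa\sigma^2}{\mu_F^2\,k},\qquad Y_k\le C\,\frac{L^2\sigma^2\log^2\kappa}{\mu_F^2\mu_G^2\,k}.$$

*Proof.* Fix a small $\delta$. If $Y_k=\mathcal O(1/k)$, then (24) gives $S_k\ge(\kappa/C)\log k-\mathcal O(1)$. If $X_j\le\eta\nu^2/j$ for large $j$, then $S_k\le\eta\log k+\mathcal O(1)$, so $\eta\ge\kappa/C$.

For the converse, choose $\delta_k$ to give equality in (19). Then $k\,\omega(\delta_k)^2/\nu^2=C_0\kappa\log^2\kappa$, and (20) gives both bounds. ∎

**Corollary 2 (the trade-off between the two errors).** *Let $\omega(r)=r+r^\theta$ with $0\le\theta<1$, and let $a,b\in(0,1)$. There is an algorithm with $X_k=\mathcal O(k^{-a})$ and $Y_k=\mathcal O(k^{-b})$ if and only if*

$$a+\frac{1-\theta}{1+\theta}\,b\le1 .$$

*Proof.* For small $\delta$ we have $\kappa(\delta)\asymp\delta^{\theta-1}$. Sufficiency is Theorem 1 with $\delta_k=k^{-b/(1+\theta)}$, which satisfies (19) because $b<1$.

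For necessity, note that $S_k=\mathcal O(k^{1-a})$. Theorem 2 with $\delta=k^{-(1-a)/(1-\theta)}$ then bounds $Y_k$ below by a constant multiple of $k^{-(1-a)(1+\theta)/(1-\theta)}$. ∎

**Remark 2.** After enlarging $L$ if necessary, the setting of [3] is covered by $\omega(r)=Lr$. The coefficient of $1/k$ in the bound of [3] is at least of order $L^{24}\sigma^2/(\mu_F^2\mu_G^6)$. Corollary 1 replaces it, for the tracking error, by $L^2\sigma^2/(\mu_F^2\mu_G)$.

For a Lipschitz modulus, one may delete $\Pi$ from (16) without changing the proofs. The lower bound of Corollary 1 therefore holds already for affine operators.

**Remark 3.** For $\theta=0$, the operators (16) have linear growth with constants that are uniform over small $\delta$. A dimension-free guarantee based on growth constants in place of Lipschitz constants thus cannot beat $k^{-1/2}$. In particular, the extension suggested in Remark 2 of [3] cannot retain the rate $1/k$ for any algorithm.

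**Remark 4.** The lower bound in Theorem 3 concerns infinitely many $k$. For the average error it holds at every large $k$, even if the horizon is known. Take $\delta=k^{-1/2}$ in (24). Either $S_k\ge\Lambda(\delta)=k\rho_k$, or $Y_j\ge c\rho_k$ for all $1\le j\le k$. In both cases,

$$\frac1k\sum_{j\le k}(X_j+Y_j)\ge\min\{\nu^2,c\}\,\rho_k .$$

## 4 Concluding Remarks

We have determined the optimal dimension-free rate of two-time-scale SA for every modulus of continuity of the fast solution map. An algorithm learns about $H$ only through its own errors in predicting $H$. As a result, each constant-factor reduction of the slow error at scale $\delta$ costs an accumulated squared tracking error of order $\kappa(\delta)\sigma^2/\mu_F^2$. This cost stays bounded as $\delta\to0$ exactly when the modulus is Lipschitz.

Our results do not give the optimal rates in a fixed dimension, where the hard problems are unavailable for large $k$. It also remains to treat Markov noise, and to decide whether a recursion with deterministic step sizes can attain the bounds of Theorem 1.

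## 5 Appendix

### 5.1 Proof of Lemma 1

Let $a_i=\mathbb E\|u_i-H(y)\|^2$ and $\alpha=2/(\mu_F(i+1))$. Since $n\ge2L^2/\mu_F^2$, we have $\alpha\le\mu_F/L^2$. Assumptions 1–3 give

$$a_{i+1}\le(1-2\mu_F\alpha+L^2\alpha^2)a_i+\alpha^2\sigma^2\le\Big(1-\frac2{i+1}\Big)a_i+\frac{4\nu^2}{(i+1)^2}.$$

Thus $(i+1)^2a_{i+1}\le i^2a_i+4\nu^2$, which proves (13).

For the analysis, continue the recursion through all $J+1$ windows. By Assumption 3, this extended trajectory is independent of $\tau$. The expected length of the run is $n\sum_j2^jp_j\le nJ(J+1)$.

Since $\nu^2/n\le w^2/2$, inequality (13) gives $a_i\le D^2/4+w^2$ for $i\ge2n$. This is the third bound in (14). It also gives $a_i\le2^{-j}(D^2+2w^2)$ in window $j$. The expected sum of the squared tracking errors is therefore at most $n(D^2+2w^2)\sum_jp_j$. As $\sum_jp_j\le4$, the fourth bound follows.

By (8), the martingale property of the noise, and $\sigma\le L\nu$,

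$$\mathbb E\|\bar G_j-\Phi(y)\|^2\le2L^22^{-j}(D^2+2w^2)+\frac{2\sigma^2}{2^jn}\le2^{-j}v,\qquad v:=5L^2(D^2+w^2).$$

The sum (6) telescopes in expectation, so $\mathbb Eg=\mathbb E\bar G_J$. The first bound follows because $2^J\ge\kappa$.

Finally, put $\Delta_0=\bar G_0-\Phi(y)$ and $\Delta_j=\bar G_j-\bar G_{j-1}$ for $j\ge1$. Then $\mathbb E\|\Delta_j\|^2\le6v\,2^{-j}$. By independence of $\tau$ and the Cauchy–Schwarz inequality,

$$\mathbb E\|g-\Phi(y)\|^2=\sum_{i,j=0}^J\frac{\mathbb E\langle\Delta_i,\Delta_j\rangle}{p_{\min\{i,j\}}}\le Cv\sum_{i=0}^J\frac{2^{-i}}{p_i}\le Cv\sum_{i=0}^J\Big(2^{-i/2}+\frac1J\Big)\le Cv .$$

This is the second bound. ∎

### 5.2 Proof of Lemma 2

List the slow points as $(v_1,\dots,v_{2m+1})=(z_0,z_0',z_1,\dots,z'_{m-1},z_m)$. Let $x^{(r)}$ be the starting point of run $r$, and put $x^{(2m+1)}=x^+$. Define

$$D_r^2=\mathbb E\|x^{(r)}-H(v_r)\|^2,\qquad Q=\sum_{r=1}^{2m+1}(D_r^2+w^2),\qquad P_t=\sum_{r=1}^{2t}\mathbb E\|v_{r+1}-v_r\|^2,$$

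and let $P=P_m$. These quantities are finite by Lemma 1, because $H$ and $\Phi$ have linear growth. The level of each run is independent of everything that precedes that run, so Lemma 1 applies conditionally.

By (11) and (14),

$$D_{r+1}^2\le\tfrac12D_r^2+4w^2+2\Lambda^2\,\mathbb E\|v_{r+1}-v_r\|^2 .$$

Summing over $r$ gives

$$Q\le2D_1^2+19mw^2+4\Lambda^2P. \tag{26}$$

Expanding the squares in (7) gives the identity

$$\begin{aligned}\|z_{t+1}-y^\star\|^2={}&\|z_t-y^\star\|^2-2\beta\langle g_t',z_t'-y^\star\rangle\\&-\|z_t'-z_t\|^2-\|z_{t+1}-z_t'\|^2+2\beta^2\|g_t'-g_t\|^2 .\end{aligned}$$

For the inner product, use (9), Young's inequality and the first bound in (14). Since $\beta L^2/(\mu_G\kappa)=c_0/\Lambda^2$, they yield

$$-2\beta\,\mathbb E\langle g_t',z_t'-y^\star\rangle\le-\beta\mu_G\,\mathbb E\|z_t'-y^\star\|^2+\frac{Cc_0}{\Lambda^2}\big(D_{2t+2}^2+w^2\big).$$

For the last term, note that $\|\Phi(y)-\Phi(y')\|\le2L\,\omega(\|y-y'\|)$. Then (11) and the second bound in (14) yield

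$$2\beta^2\,\mathbb E\|g_t'-g_t\|^2\le\frac{Cc_0^2}{\Lambda^2}\big(D_{2t+1}^2+D_{2t+2}^2+w^2\big)+Cc_0^2\,\mathbb E\|z_t'-z_t\|^2 .$$

Sum these inequalities and apply (26). For every $t\le m$,

$$\mathbb E\|z_t-y^\star\|^2+\beta\mu_G\sum_{i<t}\mathbb E\|z_i'-y^\star\|^2+P_t\le\mathbb E\|\bar y-y^\star\|^2+Cc_0\Big(\frac{D_1^2}{\Lambda^2}+m\delta^2+P\Big).$$

Here $C$ does not depend on $c_0$. Choose $c_0$ with $Cc_0\le1/2$, so that the right-hand side is at most $A+P/2$.

Taking $t=m$ gives $P\le2A$ and $\beta\mu_G\sum_{i<m}\mathbb E\|z_i'-y^\star\|^2\le A$. Since $\beta\mu_Gm\ge16$, Jensen's inequality gives $\mathbb E\|y^+-y^\star\|^2\le A/16$. For general $t$ we get $\mathbb E\|z_t-y^\star\|^2\le2A$, and hence $\mathbb E\|v_r-y^\star\|^2\le8A$ for all $r$. By (26), $Q\le27\Lambda^2A$.

The remaining claims follow from these estimates. First,

$$\mathbb E\|x^+-H(y^+)\|^2\le2D_{2m+1}^2+2w^2+2\Lambda^2\,\mathbb E\|z_m-y^+\|^2\le C\Lambda^2A .$$

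Second, by (14) the expected sum of the squared tracking errors is at most $8nQ\le C\nu^2A/\delta^2$. Third, the length of run $r$ is independent of $v_r$, so the expected sum of the squared slow errors is at most $2m\cdot nJ(J+1)\cdot8A$. ∎

### 5.3 Proof of Lemma 3

The projection $\Pi$ is nonexpansive and its range has diameter $2\delta$. By (11),

$$\|H(y)-H(y')\|\le\Lambda\min\{\|y-y'\|,\delta\}\le\omega(\|y-y'\|).$$

The conditions on $F$, the regularity of $G$, and Assumption 3 are immediate. Also $\|H(0)\|=w/4\le R$ and $\|y^\star\|^2\le\kappa\delta^2/16\le R^2$.

We have $\Phi(y)=2\mu_G\big(y+h\,\Pi(\Psi(y))\big)$, and (17) gives $y^\star+h\Psi(y^\star)=0$. Hence $\|\Psi(y^\star)\|=\|y^\star\|/h\le\delta/2$. The projection is thus inactive at $y^\star$, and $\Phi(y^\star)=0$.

Fix $y$, put $v=y-y^\star$, and write $\Pi(\Psi(y))=\lambda\Psi(y)$ with $\lambda=\min\{1,\delta/\|\Psi(y)\|\}$. Then

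$$\frac{\Phi(y)}{2\mu_G}=v+(1-\lambda)y^\star+h\lambda(I-T)v .$$

Since $T$ is orthogonal,

$$\langle(I-T)v,v\rangle=\tfrac12\|(I-T)v\|^2=\tfrac12\|\Psi(y)-\Psi(y^\star)\|^2 .$$

If $\lambda=1$, this gives $\langle\Phi(y),v\rangle\ge2\mu_G\|v\|^2$.

If $\lambda<1$, then $\|\Psi(y)\|>\delta$, so $\|\Psi(y)-\Psi(y^\star)\|\ge\|\Psi(y)\|/2$. Therefore

$$\frac{\langle\Phi(y),v\rangle}{2\mu_G}\ge\|v\|^2-\|y^\star\|\|v\|+\frac{h\delta\|\Psi(y)\|}8\ge\frac{\|v\|^2}2-\frac{\|y^\star\|^2}2+\frac{h\delta^2}8\ge\frac{\|v\|^2}2 .$$

In both cases (9) holds. ∎

### 5.4 Proof of Lemma 4

Since $T$ is orthogonal, it suffices to prove the following for each generator $\phi$, each earlier generator $\phi'$, and each integer $j$:

$$\langle T^j\phi',\phi\rangle\to0,\qquad\langle T^j\phi,\phi\rangle\to\mathbf 1_{\{j=0\}}\qquad\text{in probability}. \tag{27}$$

We use two standard facts. First, for fixed $j\ne0$, the trace $\operatorname{tr}T^j$ converges in distribution as $d\to\infty$ [24]. In particular, $d^{-1}\operatorname{tr}T^j\to0$ in probability.

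Second, let $P$ be an orthogonal projection of rank $d'$. Let $u$ be either uniform on the unit sphere of its range or distributed as $N(0,P/d')$. For a fixed vector $a$ and a fixed matrix $W$ with $\|W\|\le1$,

$$\mathbb E\langle a,u\rangle^2\le\frac{\|a\|^2}{d'},\qquad\mathbb E\langle Wu,u\rangle=\frac{\operatorname{tr}(PW)}{d'},\qquad\operatorname{Var}\langle Wu,u\rangle\le\frac2{d'} .$$

Also $|\operatorname{tr}(PW)-\operatorname{tr}W|\le d-d'$, and every generator has mean-square norm $1$. Hence (27) holds with $u$ in place of $\phi$ whenever $d-d'\le3k+3$ and $u$ has one of these laws conditionally on $P$, $T$ and the earlier generators.

This covers the noise generators $\xi_t/\sigma$. It also covers $e$, because Haar measure is invariant under conjugation.

Now let $\phi\perp V$ be a generator appended for a query in round $t$. Condition on the seed and on $o_0,\dots,o_{t-1}$. This fixes $V$, $\phi$, the queries so far, and the earlier generators that are not noise. The latter all lie in $V$. The earlier noise generators are the following functions of $T$:

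$$\eta_i(T)=\nu^{-1}\big(o_i-x_i+H_T(y_i)\big),\qquad i<t,$$

where $H_T$ denotes the map $H$ in (16). By Bayes' rule, the conditional density of $T$ with respect to Haar measure is proportional to

$$\exp\Big(-\frac d2\sum_{i<t}\|\eta_i(T)\|^2\Big).$$

Let $O$ be an orthogonal matrix that fixes $V$ pointwise. The vectors $e,x_i,y_i,o_i$ lie in $V$ for $i<t$, and $\Pi$ commutes with $O$. Hence $\eta_i(OTO^\top)=O\eta_i(T)$. The substitution $T\mapsto OTO^\top$ therefore preserves the conditional law of $T$, and it sends every earlier generator $\phi'$ to $O\phi'$.

Consequently, the conditional laws of the two inner products in (27) do not change when $\phi$ is replaced by $O^\top\phi$. Draw $O$ from Haar measure on the group fixing $V$, conditionally independently of $T$. Then $O^\top\phi$ is uniform on the unit sphere of $V^\perp$, and (27) follows. ∎

### 5.5 Proof of Lemma 5

In this proof, orthogonality refers to the inner product of $|\cdot|$. We follow the construction of $V$ and maintain two properties.

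1. Every element of $V$ is a combination of vectors $T^j\phi$, where $\phi$ is a generator already listed and $j$ is at most the number of observations added so far.
2. The space $V$ has an orthonormal basis $q_1,q_2,\dots$ with $Bq_i\in\operatorname{span}\{q_1,\dots,q_{i-1}\}$. In particular, $BV\subset V$.

When $e$ or a query generator $\phi$ is added, take that vector as the next basis vector. It is orthogonal to $V$ by property 1, and $B$ maps it to zero.

Suppose next that $o_t=\hat x_t+\nu\phi$ is added, where $\phi=\xi_t/\sigma$. By (16), there is a scalar $\lambda$ such that

$$\hat x_t=x_t-\lambda\big(y_t-Ty_t-\tfrac\delta2e\big).$$

Since $x_t,y_t\in V_t$, the vector $\hat x_t$ has degree at most $t+1\le K$ and involves only generators older than $\phi$. Moreover $BTy_t=y_t$, so

$$B\hat x_t=Bx_t-\lambda(By_t-y_t)\in V_t .$$

Let $r$ be the component of $\hat x_t$ orthogonal to $V_t$. Then $Br\in V_t$, and $\phi$ is orthogonal to both $r$ and $V_t$. The next basis vector is

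$$q=\frac{r+\nu\phi}{\sqrt{|r|^2+\nu^2}} .$$

Since $B\phi=0$, it satisfies

$$Bq\in V_t,\qquad|Bq|^2\le\frac{|r|^2}{|r|^2+\nu^2}\le\min\Big\{1,\frac{|\hat x_t|^2}{\nu^2}\Big\}.$$

This completes the induction. It also shows that the numbers $a_i=|Bq_i|^2$ have sum at most $s$.

It remains to apply Gil's inequality [18], whose short proof we include. For $j\ge1$, put $\Sigma_j(i)=\sum_{l\le i}|B^jq_l|^2$. This bounds the squared operator norm of $B^j$ on $\operatorname{span}\{q_1,\dots,q_i\}$. By property 2,

$$|B^{j+1}q_i|^2\le a_i\,\Sigma_j(i-1).$$

Induction on $j$ gives

$$\Sigma_j(i)\le\sum_{l_1<\dots<l_j\le i}a_{l_1}\cdots a_{l_j}\le\frac{s^j}{j!}.$$

Taking $j=M$ and $i=\dim V_k$ proves the lemma. ∎
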